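# Gromov-Wasserstein Cost Matrices for General Ground Costs in Almost Linear Time per Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative solvers for the Gromov-Wasserstein (GW) distance repeat a tensor-matrix multiplication whose direct evaluation takes $O(n^4)$ time. The Spar-GW method reduces this to $O(s^2)$ by keeping $s$ sampled entries of the coupling. In graph clustering and classification, the multiplication is performed for every pair of spaces in a collection, each pair with its own coupling. We ask whether the pairs can share this work, and show that they can share almost all of it. For every $\delta>0$, once the collection is polynomially large, the time per pair is $O(n^{2+\delta})$ without sampling and $O(s^{1+\delta})$ on the sampled support. Both bounds are optimal up to $\delta$. The computation is deterministic. It is exact for piecewise decomposable costs, such as the $\ell_1$ and Huber losses, and for every cost when the relations take polynomially many values. For Hölder continuous costs it attains any prescribed inverse-polynomial accuracy. The required collection size is a polynomial of very high degree, so the result concerns complexity rather than current practice.

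## 1 Introduction

The GW distance compares two spaces through their internal relations (Mémoli, 2011). Its standard solvers alternate between building a cost matrix from the current coupling and solving a transport problem with that matrix. For spaces with $n$ points, the first step is a sum of $n^4$ terms.

Existing accelerations use either structure or sampling. For decomposable ground costs, such as the $\ell_2$ loss, the step reduces to matrix products (Peyré et al., 2016). Further savings are known for low-rank relations (Scetbon et al., 2022), uniform grids (Zhang et al., 2024), and relations with suitable embeddings (Houry et al., 2026). For general costs, SaGroW estimates the cost matrix by Monte Carlo (Kerdoncuff et al., 2021), and Spar-GW restricts the coupling to a random support (Li et al., 2022). Table 1 compares the general-purpose methods.

All of these bounds concern one pair of spaces. However, the real-data experiments of Li et al. compute all pairwise distances in a collection, for example 1,000 graphs with about 20 nodes each. This suggests the following question: *what is the complexity per pair when all pairs are processed together?*

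For an indecomposable cost it is not clear that anything can be shared. Every pair has its own tensor, and in each iteration that tensor is applied to just one coupling.

**Table 1.** Time per pair for one cost matrix, in a collection of $N$ spaces.

| Method | Time $O(\cdot)$ | Ground cost | Output |
|---|---|---|---|
| Direct summation | $n^4$ | Any | Exact |
| Peyré et al. (2016) | $n^3$ | Decomposable | Exact |
| SaGroW, $s'$ samples | $n^2s'$ | Bounded | Error of order $s'^{-1/2}$ |
| Spar-GW | $s^2$ | Any | Exact on the support |
| Sorting (Proposition 1) | $ns\log n$ | (H.1) | Exact on the support |
| Theorem 1, no sampling | $n^{2+\delta}$ | (H.1) or (H.2) | Exact |
| Theorem 1, sampled | $s^{1+\delta}$ | (H.1) or (H.2) | Exact on the support |

*Here $n\le s\le n^2$. The conditions are stated in Section 2.3. The last two rows require polynomially large $N$, and also hold under (H.3) with inverse-polynomial error.*

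**Major contribution.** We show that the time per pair is almost the time needed to read the coupling. Thus the $O(n^{2+\delta})$ bound that Spar-GW obtains by discarding most of the coupling is attainable with the whole coupling. Moreover, the sampling probabilities of Spar-GW have product form. This allows us to accelerate Spar-GW itself to $O(s^{1+\delta})$ per pair, without changing the distribution of any pair's output.

**Relation to earlier work.** Our tools come from algebraic complexity. We use an identity of Schönhage (1981), which Coppersmith (1982) applied to rectangular products, and a theorem of Lotti and Romani (1983).

The closest work is that of Alman and Vassilevska Williams (2026), who compute selected entries of a product of thin matrices faster than the product can be written down. The idea of summing most terms of a recursive identity in advance, into a small common pool, is theirs. We prove the version that we need from scratch. Our additional step is to make the members of the pool matrices, and to apply them to the couplings without ever forming the tensor of a pair.

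For the single cost $\mathcal L(x,y)=xy$, problem (2) below is an unbalanced form of the sum used to count hypercliques. Polynomial savings for that sum were recently found by Fischer (2026), Alman et al. (2026) and Chan et al. (2026); rectangular versions are studied in arXiv:2612.27091. A general cost requires polynomially many such products, and treating them one at a time multiplies the running time by their number. In Theorem 2, this number affects only the required size of the collection. To our knowledge, no subcubic exact bound per pair was previously stated for general relation matrices, even for the $\ell_1$ loss.

Section 2 formulates the problem, Section 3 develops the algorithm, and Section 4 states its guarantees. Section 5 treats smaller collections and the variants of GW distance. Proofs are given in the Appendix.

## 2 Background

Matrices and vectors are written in boldface, and $[n]=\{1,\dots,n\}$. The matrix $\mathbf E_{k\ell}$ has a one in position $(k,\ell)$ and zeros elsewhere. Time counts arithmetic operations, comparisons, memory accesses and evaluations of the functions that describe the cost. Implied constants may depend on all parameters declared fixed.

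### 2.1 Computational GW distance

Let $\mathbf C^X,\mathbf C^Y\in\mathbb R^{n\times n}$ be relation matrices, and let $\mathcal L$ be a ground cost. Spaces with fewer points can be padded with points of zero mass. A coupling $\mathbf T$ has the cost matrix

$$
\mathcal C(\mathbf T)_{ij}=\sum_{i',j'}\mathcal L(C^X_{ii'},C^Y_{jj'})\,T_{i'j'}. \tag{1}
$$

The GW distance is the minimum of $\langle\mathcal C(\mathbf T),\mathbf T\rangle$ over the set $\Pi(\mathbf a,\mathbf b)$ of couplings with marginals $\mathbf a,\mathbf b$.

The *dense solver* (Algorithm 1 of Li et al.) runs $R$ outer iterations. Each evaluates (1) and then performs $H$ Sinkhorn steps. *Spar-GW* (their Algorithm 2) first draws $s$ independent index pairs with probabilities $p_{ij}\propto\sqrt{a_ib_j}$, and then works only on the sampled pairs.

### 2.2 Applying one matrix to many vectors

The only external result used in our proofs is the following.

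**Lemma 1 (Lotti and Romani, 1983).** *For every $\eta>0$ there is a positive integer $\mu$ such that an $s\times s$ matrix can be multiplied by an $s\times s^\mu$ matrix in $O(s^{\mu+1+\eta})$ operations.*

By forming batches of $s^\mu$ vectors, we can therefore apply one matrix to any number $u$ of vectors in time $O((u+s^\mu)s^{1+\eta})$.

### 2.3 Problem statement

Consider source spaces $X_1,\dots,X_N$ and target spaces $Y_1,\dots,Y_N$. The two collections may coincide. Give each source a list $(i^c_1,\dots,i^c_s)$ of its points, and each target a list $(j^d_1,\dots,j^d_s)$, where $s\ge2$. Define $s\times s$ matrices by

$$
A^c_{k\ell}=C^{X_c}_{i^c_k i^c_\ell},\qquad B^d_{k\ell}=C^{Y_d}_{j^d_k j^d_\ell}.
$$

Suppose the coupling of the pair $(c,d)$ is supported on $\{(i^c_k,j^d_k):k\in[s]\}$. List its entries in a vector $\mathbf t^{cd}$, assigning the mass of a repeated index pair to its first occurrence. The entries of (1) on this support are then

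$$
\mathbf M^{cd}\mathbf t^{cd},\qquad\text{where } M^{cd}_{k\ell}=\mathcal L(A^c_{k\ell},B^d_{k\ell}). \tag{2}
$$

This covers both solvers. For the dense solver, take $s=n^2$ and enumerate all index pairs. For Spar-GW, draw each source list with probabilities proportional to $\sqrt{a_i}$ and each target list with probabilities proportional to $\sqrt{b_j}$, all independently. Every pair $(c,d)$ then receives a sample with exactly the required distribution, although the samples of different pairs are dependent.

Our task is to compute all $N^2$ vectors in (2). From now on, $\mathbf A^c$, $\mathbf B^d$ and $\mathbf t^{cd}$ may be arbitrary, subject to **any one** of the following conditions.

- **(H.1) Piecewise decomposable cost.** There are fixed functions $g_1,\dots,g_\rho$ and a fixed integer $J$ with the following property. For each $x$, the domain of $\mathcal L(x,\cdot)$ splits into at most $J$ intervals, and on each interval $\mathcal L(x,\cdot)$ is a linear combination of the $g_r$. The intervals and coefficients can be found from $x$ in constant time.
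- **(H.2) Polynomially many values.** The cost is arbitrary, and the entries of all the $\mathbf B^d$ belong to a common set of size at most $s^\lambda$, for a fixed $\lambda$.
- **(H.3) Hölder cost.** The entries of the $\mathbf B^d$ lie in $[0,1]$, and $|\mathcal L(x,y)-\mathcal L(x,y')|\le c_0|y-y'|^\theta$ for fixed $c_0,\theta>0$.

Condition (H.1) includes the $\ell_1$, $\ell_2$, Kullback-Leibler, Huber, quantile and truncated quadratic losses. Condition (H.2) includes the adjacency and shortest-path matrices of unweighted graphs when $s\ge n$.

## 3 Shared dictionaries for GW distance

### 3.1 Sparse representation

We write each $\mathbf M^{cd}$ as a linear combination of a few matrices from a *dictionary* with far fewer than $N^2$ members. A typical member is then needed by many pairs, so Lemma 1 makes it cheap to apply.

Appendix A.3 reduces each of (H.1)–(H.3) to matrices of the form

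$$
\mathbf M^{cd}=\sum_{v=1}^{D}\alpha^c_v\,\mathbf Y^d_v, \tag{3}
$$

where $D$ is polynomial in $s$. The scalars $\alpha^c_v$ are indexed by the source, and the $s\times s$ matrices $\mathbf Y^d_v$ by the target. This already uses a small dictionary, but has too many terms. We shorten it using the following consequence of Schönhage's identity.

**Lemma 2.** *Let $q\ge9$ be an integer, $K=q3^{q-1}$ and $\mathcal P=[K]^2$. There are a set $\mathcal Z$ of size $(9/q)K^2$, disjoint from $\mathcal P$, nine-element subsets $\mathcal Z(p)\subset\mathcal Z$ for $p\in\mathcal P$, and linear forms $F_z,G_z$ on $\mathbb R^{K\times4}$ for $z\in\mathcal P\cup\mathcal Z$, such that*

$$
\sum_{v=1}^4\alpha^c_v\beta^d_v=\sum_{z\in\{p\}\cup\mathcal Z(p)}F_z(\alpha)\,G_z(\beta) \tag{4}
$$

*for all $p=(c,d)\in\mathcal P$ and all $\alpha,\beta\in\mathbb R^{K\times4}$.*

Call the elements of $\mathcal Z$ *shared letters*. Each pair uses nine of them regardless of $q$, while the ratio $|\mathcal Z|/|\mathcal P|=9/q$ can be made arbitrarily small.

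Pad (3) with zeros so that $D=4^m$. Consider a group of $K^m$ sources and a group of $K^m$ targets, both indexed by $[K]^m$. For a pair $(c,d)$, put $p_u=(c_u,d_u)$ and define the set of words

$$
\mathcal W(c,d)=\prod_{u=1}^m\big(\{p_u\}\cup\mathcal Z(p_u)\big).
$$

The $m$-th tensor power of (4) gives

$$
\mathbf M^{cd}=\sum_{z\in\mathcal W(c,d)}F_z\,\mathbf G_z. \tag{5}
$$

For each word $z$, the scalar $F_z$ depends only on the source group, and the matrix $\mathbf G_z$ only on the target group. Explicit formulas appear in Appendix A.2.

Let $|z|$ be the number of shared letters in $z$, and choose a threshold $1\le h\le m$. For a word $w$ with $|w|=h$, let $\tau$ be the position of its last shared letter. Define

$$
\operatorname{Ext}(w)=\{w_1\}\times\dots\times\{w_\tau\}\times\prod_{u>\tau}\big(\{w_u\}\cup\mathcal Z(w_u)\big),
\qquad
\mathbf O_w=\sum_{z\in\operatorname{Ext}(w)}F_z\mathbf G_z .
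$$

The matrix $\mathbf O_w$ depends only on $w$ and the two groups. Collecting the terms of (5) according to their first $h$ shared letters yields

$$
\mathbf M^{cd}=\sum_{\substack{z\in\mathcal W(c,d)\\|z|<h}}F_z\,\mathbf G_z+\sum_{\substack{w\in\mathcal W(c,d)\\|w|=h}}\mathbf O_w. \tag{6}
$$

The dictionary consists of the matrices $\mathbf G_z$ and $\mathbf O_w$.

### 3.2 Proposed algorithm

**Algorithm 1: All-pairs cost matrices**

1. **Input:** The data in (3), the vectors $\mathbf t^{cd}$, and parameters $q,m,h$.
2. Divide the sources and the targets into groups of size $K^m$.
3. Compute all $F_z$ for each source group, and all $\mathbf G_z$ for each target group.
4. For each pair of groups, compute all $\mathbf O_w$ with $|w|=h$.
5. For each $(c,d)$, append $\mathbf t^{cd}$ to the queue of every matrix on the right of (6).
6. Apply each dictionary matrix to the vectors in its queue, using Lemma 1.
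7. **Output:** For each $(c,d)$, the combination of the resulting vectors prescribed by (6).

**Computational cost.** The parameters are chosen in order. First, $h/m$ is made small enough that (6) has $O(s^{\delta/2})$ terms. This choice does not depend on $q$. Next, $q$ is made large enough that Step 4 takes constant time per pair. Finally, $N$ is made large enough that Step 3, whose cost is linear in $N$, also takes constant time per pair. Step 6 then dominates, at $O(s^{1+\delta/2})$ operations per queued vector.

## 4 Theoretical results

**Theorem 1.** *Fix $\delta>0$.*

*(a) Under (H.1) or (H.2), there is a constant $\kappa$ such that, whenever $N\ge s^\kappa$, all vectors in (2) can be computed exactly and deterministically in time $O(N^2s^{1+\delta})$.*

*(b) Under (H.3), for every fixed $\lambda>0$, the same holds with entrywise error at most $c_0s^{-\lambda}\|\mathbf t^{cd}\|_1$. Here $\kappa$ also depends on $\lambda$.*

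Theorem 1 follows from a guarantee for Algorithm 1 that does not involve a ground cost.

**Theorem 2.** *Fix $\delta>0$ and $\lambda\ge1$. There is a constant $\kappa$ such that, for $D\le s^\lambda$ and $N\ge s^\kappa$, Algorithm 1 with suitable parameters computes all $N^2$ vectors $\big(\sum_{v}\alpha^c_v\mathbf Y^d_v\big)\mathbf t^{cd}$ in time $O(N^2s^{1+\delta})$.*

No relationship among the couplings is assumed. We can therefore use Theorem 1 in every iteration of a solver.

**Corollary 1.** *Fix $\delta>0$, assume (H.1) or (H.2), and let $n\le s\le n^2$. There is a constant $\kappa$ such that the following hold for $N\ge n^\kappa$.*

*(a) The dense solver can be run on all pairs, with unchanged iterates, in time $O(R(n^{2+\delta}+Hn^2))$ per pair.*

*(b) Spar-GW can be run on all pairs in time $O(R(s^{1+\delta}+Hs))$ per pair. The output for each pair has its original distribution.*

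*Under (H.3), both statements hold for rounded relation matrices. For any fixed $\lambda$, the rounding can be chosen to change the objective of every coupling by at most $c_0n^{-\lambda}$.*

Three observations indicate how far Theorem 1 could be improved.

First, the output has $N^2s$ entries, so the exponent is optimal up to $\delta$.

Second, part (b) cannot be made exact if the cost is accessible only through evaluations. Generic symmetric relation matrices and positive dense couplings involve $\Omega(N^2n^4)$ distinct arguments of $\mathcal L$. A deterministic algorithm that skips one of them cannot distinguish the zero cost from a sufficiently narrow Lipschitz bump at that argument.

Third, take the $\ell_2$ loss and $\mathbf T=\mathbf I/n$. Then (1) yields $\mathbf C^X(\mathbf C^Y)^\top$ after $O(n^2)$ further operations. Extending Theorem 1 to $N=1$ would therefore give matrix multiplication in time $O(n^{2+\delta})$ for every $\delta>0$.

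## 5 Extensions

### 5.1 Smaller collections

Under (H.1), a collection of any polynomial size already gives a polynomial saving over direct summation.

**Corollary 2.** *Assume (H.1), fix $0<\delta<1$, and take $\kappa$ from Theorem 1. For every $N$, problem (2) can be solved exactly in time*

$$
O\big(s^{1+\delta}+s^2N^{-(1-\delta)/\kappa}\big)
$$

*per pair.*

For a single pair, sorting gives a simple alternative. It is an instance of the method of Abo Khamis et al. (2019) for sums with additive inequalities. We record it because it shows that the $\ell_1$ loss needs only $O(n^3\log n)$ time in the dense solver, rather than the commonly quoted $O(n^4)$.

**Proposition 1.** *Assume (H.1). If $\mathbf T$ is supported on a set $\mathcal S$ of $s\ge n$ index pairs, then the entries of $\mathcal C(\mathbf T)$ on $\mathcal S$ can be computed exactly in time $O(ns\log n)$.*

### 5.2 Fused and unbalanced GW distances

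The fused cost matrix is a linear combination of (1) and a given feature distance matrix. Corollary 1 therefore applies to it unchanged.

The unbalanced cost matrix adds to (1) a scalar determined by the marginals of $\mathbf T$. The sampling probabilities of Spar-UGW need not have product form, so we use the full lists, with $s=n^2$. For polynomially large $N$, every unbalanced cost matrix then takes $O(n^{2+\delta})$ time per pair. This includes the initialization of Spar-UGW, for which Li et al. give the bound $O(n^4)$ when the cost is indecomposable.

## 6 Conclusion

In a polynomially large collection, GW cost matrices can be computed in almost linear time per pair, whether or not the ground cost is decomposable. The exponent $\kappa$ produced by the proof is enormous. We report no experiments and claim no speedup from Algorithm 1 on existing datasets; only Proposition 1 is directly practical. It remains open how small $\kappa$ can be, and whether the $\ell_1$ cost matrix of a single pair can be computed exactly in time $O(n^{3-\eta})$ for some $\eta>0$.

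## Appendix A: Technical details

### A.1 Proof of Lemma 2

For $\mathbf u,\mathbf v\in\mathbb R^4$, define the $3\times3$ arrays

$$
U[\mathbf u]=\begin{pmatrix}u_1&u_2&0\\u_3&u_4&0\\-u_1-u_3&-u_2-u_4&0\end{pmatrix},
\qquad
V[\mathbf v]=\begin{pmatrix}v_1&v_2&-v_1-v_2\\v_3&v_4&-v_3-v_4\\0&0&0\end{pmatrix}.
$$

Their Frobenius inner product is $\langle\mathbf u,\mathbf v\rangle$. Every column of $U[\mathbf u]$ and every row of $V[\mathbf v]$ sums to zero. Hence, for any $P,Q\in\mathbb R^3$,

$$
\sum_{\xi,\zeta=1}^3\big(U[\mathbf u]_{\xi\zeta}+P_\xi\big)\big(V[\mathbf v]_{\xi\zeta}+Q_\zeta\big)
=\langle\mathbf u,\mathbf v\rangle+\Big(\sum_\xi P_\xi\Big)\Big(\sum_\zeta Q_\zeta\Big). \tag{7}
$$

Identify $[K]$ with $\mathbb Z_q\times[3]^{q-1}$. For $x=(x_0,\dots,x_{q-1})\in[3]^q$, let $x_{-e}$ denote the word obtained by deleting position $e$. Put

$$
\mathcal Z=\mathbb Z_q\times[3]^q\times[3]^q,
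$$

so that $|\mathcal Z|=q9^q=(9/q)K^2$. For $z=(\sigma,x,y)\in\mathcal Z$, set

$$
F_z(\alpha)=\sum_{e\in\mathbb Z_q}U[\alpha^{(e,x_{-e})}]_{x_ey_e},
\qquad
G_z(\beta)=\sum_{e\in\mathbb Z_q}V[\beta^{(e+\sigma,y_{-e})}]_{x_ey_e}.
$$

Fix $p=(c,d)$, and write $c=(e,\bar x)$ and $d=(e+\sigma,\bar y)$. Let $\mathcal Z(p)$ consist of the nine triples $(\sigma,x,y)$ with $x_{-e}=\bar x$ and $y_{-e}=\bar y$. They are parametrized by $(\xi,\zeta)=(x_e,y_e)$.

On these triples, summand $e$ of $F_z$ equals $U[\alpha^c]_{\xi\zeta}$. A summand $e'\ne e$ depends on $y$ only through $y_{e'}$, so it does not depend on $\zeta$. Thus

$$
F_z=U[\alpha^c]_{\xi\zeta}+P_\xi
$$

for some linear forms $P_1,P_2,P_3$ in $\alpha$. Likewise, a summand $e'\ne e$ of $G_z$ does not depend on $\xi$, and so

$$
G_z=V[\beta^d]_{\xi\zeta}+Q_\zeta
$$

for some linear forms $Q_1,Q_2,Q_3$ in $\beta$. Define $F_p=-\sum_\xi P_\xi$ and $G_p=\sum_\zeta Q_\zeta$. Then (7) becomes (4). ∎

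### A.2 Proof of Theorem 2

**Correctness.** Let $\phi_z(c,v)$ and $\psi_z(d,v)$ be the coefficients of the forms $F_z$ and $G_z$ in Lemma 2. Comparing coefficients in (4) gives, for $p=(c,d)$,

$$
\sum_{z\in\{p\}\cup\mathcal Z(p)}\phi_z(c',v)\,\psi_z(d',v')=\mathbf 1\{c'=c,\ d'=d,\ v=v'\}. \tag{8}
$$

Now index the members of each group by $[K]^m$, and the terms of (3) by $[4]^m$. For a word $z\in(\mathcal P\cup\mathcal Z)^m$, define

$$
F_z=\sum_{c',v}\Big(\prod_{u=1}^m\phi_{z_u}(c'_u,v_u)\Big)\alpha^{c'}_v,
\qquad
\mathbf G_z=\sum_{d',v'}\Big(\prod_{u=1}^m\psi_{z_u}(d'_u,v'_u)\Big)\mathbf Y^{d'}_{v'}. \tag{9}
$$

In $\sum_{z\in\mathcal W(c,d)}F_z\mathbf G_z$, the coefficient of $\alpha^{c'}_v\mathbf Y^{d'}_{v'}$ is a product of $m$ instances of (8). This proves (5).

Next let $z\in\mathcal W(c,d)$ have $|z|\ge h$. Keep its letters up to and including the $h$-th shared letter, and replace each later letter $z_u$ by $(c_u,d_u)$. The result is the unique $w\in\mathcal W(c,d)$ with $|w|=h$ and $z\in\operatorname{Ext}(w)$. Conversely, for each such $w$, every word of $\operatorname{Ext}(w)$ belongs to $\mathcal W(c,d)$ and has at least $h$ shared letters. This proves (6), so the output of Algorithm 1 is correct.

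**Parameters.** We may assume $\delta\le1$. Take $\mu$ from Lemma 1 with $\eta=\delta/2$, and put $\nu=2\lambda+\mu+2$. Choose $\gamma\in(0,1)$, and then an integer $q\ge9$, such that

$$
(9/\gamma)^\gamma(1+\gamma)\le4^{\delta/(2\lambda)},
\qquad
2(9/q)^\gamma\le4^{-\nu/\lambda}. \tag{10}
$$

The first choice is possible because its left side tends to one as $\gamma\to0$. The numbers $\mu,\nu,\gamma,q,K$ depend only on $\delta$ and $\lambda$.

Choose $m$ with $s^\lambda\le4^m<4s^\lambda$, and set $h=\lceil\gamma m\rceil$. The $m$-th power of any constant is then bounded by a fixed power of $s$. In particular, $K^m\le N$ if $\kappa$ is large enough. Padding with zero data, which at most doubles $N$, we may assume that $K^m$ divides $N$.

**Length of the representation.** The number of terms in (6) is

$$
\sum_{r=0}^h\binom mr9^r
\le(9/\gamma)^h\sum_{r=0}^m\binom mr\gamma^r
\le\frac9\gamma\Big[(9/\gamma)^\gamma(1+\gamma)\Big]^m
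=O(s^{\delta/2}). \tag{11}
$$

**Size of the dictionary.** By (10), the number of words with exactly $h$ shared letters is

$$
\binom mh(9/q)^hK^{2m}\le\big[2(9/q)^\gamma\big]^mK^{2m}\le s^{-\nu}K^{2m}.
$$

There are $(N/K^m)^2$ pairs of groups, and hence at most $N^2s^{-\nu}$ matrices $\mathbf O_w$.

Since $|\mathcal P\cup\mathcal Z|\le2K^2$, there are at most $N(2K^2)^m$ matrices $\mathbf G_z$ over all target groups. This is also at most $N^2s^{-\nu}$ if $\kappa$ is large enough. Thus the dictionary has at most $2N^2s^{-\nu}$ members.

**Running time.** Each sum in (9) has $(4K)^m$ terms. Direct evaluation therefore performs Step 3 in time $O(Nm(8K^3)^ms^2)$, which is $O(N^2)$ for large enough $\kappa$. Within the same bound, we number the words with $h$ shared letters and tabulate, for each pair in $[K]^m\times[K]^m$, the words occurring in (6). These tables serve all pairs of groups.

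Each $\mathbf O_w$ is a sum of at most $10^m$ matrices. It can be formed in time $O(m10^ms^2)=O(s^{2\lambda+2})$. Since $\nu\ge2\lambda+2$, Step 4 takes $O(N^2)$ time.

By (11), the queues contain $O(N^2s^{\delta/2})$ vectors altogether. Steps 5 and 7 spend $O(s)$ time on each. Summing the bound after Lemma 1 over the dictionary shows that Step 6 takes time

$$
O\Big(\big(N^2s^{\delta/2}+N^2s^{-\nu}s^\mu\big)s^{1+\delta/2}\Big)=O(N^2s^{1+\delta}).
$$

This proves the theorem. ∎

### A.3 Proof of Theorem 1

**Under (H.2).** Let $v=(k,\ell,y)$, where $y$ ranges over the possible values of the entries of the $\mathbf B^d$. Put

$$
\alpha^c_v=\mathcal L(A^c_{k\ell},y),\qquad
\mathbf Y^d_v=\mathbf 1\{B^d_{k\ell}=y\}\,\mathbf E_{k\ell}.
$$

Then (3) holds with $D\le s^{\lambda+2}$, and Theorem 2 applies.

**Under (H.3).** Round every entry of the $\mathbf B^d$ to the nearest multiple of $1/\lceil s^{\lambda/\theta}\rceil$. This changes each entry of $\mathbf M^{cd}$ by at most $c_0s^{-\lambda}$, and hence each entry of (2) by at most $c_0s^{-\lambda}\|\mathbf t^{cd}\|_1$. The rounded data satisfy (H.2) with exponent $\lambda/\theta+2$.

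**Under (H.1).** We use the bucketing idea of Matoušek (1991). For each $(k,\ell)$, sort the indices $d$ by the value of $B^d_{k\ell}$. Cut the sorted list into $s$ consecutive buckets of size at most $\lceil N/s\rceil$.

Call a bucket *regular for $c$* if all its values lie in one of the intervals associated with $x=A^c_{k\ell}$. This can be tested using its two extreme values. Along the sorted list, the interval changes at most $J-1$ times. Thus at most $J-1$ buckets are not regular for $c$.

Let $v=(k,\ell,I,r)$, where $I$ is a bucket for $(k,\ell)$ and $r\in[\rho]$. If $I$ is regular for $c$, let $\alpha^c_v$ be the coefficient of $g_r$ in $\mathcal L(A^c_{k\ell},\cdot)$ on the corresponding interval. Otherwise let $\alpha^c_v=0$. Set

$$
\mathbf Y^d_v=\mathbf 1\{d\in I\}\,g_r(B^d_{k\ell})\,\mathbf E_{k\ell}.
$$

Here $D=\rho s^3$. The $(k,\ell)$ entry of $\sum_v\alpha^c_v\mathbf Y^d_v$ equals $M^{cd}_{k\ell}$ when the bucket containing $d$ is regular for $c$, and equals zero otherwise.

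Apply Theorem 2 to these matrices. Then enumerate the omitted quadruples $(c,d,k,\ell)$, and add $\mathcal L(A^c_{k\ell},B^d_{k\ell})t^{cd}_\ell$ to coordinate $k$ of the output for $(c,d)$. The number of these corrections is at most

$$
Ns^2(J-1)\lceil N/s\rceil=O(N^2s).
$$

In all three cases, rounding, sorting and constructing the data in (3) take $O(Ns^2\log N+NDs^2)$ time. This is $O(N^2s)$ if $\kappa$ is large enough. ∎

### A.4 Proof of Corollary 1

Use the lists of Section 2.3, and advance all pairs through each outer iteration together. Theorem 1, applied with $\delta/2$, supplies all cost matrices and final objective values within the stated bounds. The rest of an iteration takes $O(Hn^2)$ time per pair in the dense solver, and $O(Hs)$ in Spar-GW.

For Spar-GW, the lists are drawn once per space, and repeated index pairs are found in $O(s\log s)$ time per pair. Each required $p_{ij}$ is a product of two stored numbers, so the full probability matrix is never formed. Given its sample, each pair follows exactly the original iteration.

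Under (H.3), round the target relation matrices once, as in A.3. Every tensor entry changes by at most $c_0n^{-\lambda}$. The same bound holds for the objective because a coupling has total mass one. ∎

### A.5 Proof of Corollary 2

Let $s_0=\min\{s,\lfloor N^{1/\kappa}\rfloor\}$. If $s_0=1$, then $N<2^\kappa$ and direct summation suffices. Otherwise, divide the matrices into $s_0\times s_0$ tiles, padding with repeated entries that receive zero weight. Apply Theorem 1 at each of the $\lceil s/s_0\rceil^2$ tile positions, and add the results. The time per pair is $O(s^2s_0^{\delta-1})$, which gives the stated bound. ∎

### A.6 Proof of Proposition 1

Write

$$
\mathcal C(\mathbf T)_{ij}=\sum_{i'}\Phi_{i'j}(C^X_{ii'}),
\qquad
\Phi_{i'j}(x)=\sum_{j':(i',j')\in\mathcal S}\mathcal L(x,C^Y_{jj'})\,T_{i'j'}.
$$

Fix $(i',j)$. Sort the indices $j'$ in the last sum by $C^Y_{jj'}$, and form the prefix sums of $g_r(C^Y_{jj'})T_{i'j'}$ for each $r$. By (H.1), any value $\Phi_{i'j}(x)$ is then obtained from $O(J)$ binary searches and $O(J\rho)$ further operations. Evaluate it at $x=C^X_{ii'}$ for every $i$ with $(i,j)\in\mathcal S$.

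If $\mathcal S$ has $u_{i'}$ elements in row $i'$ and $v_j$ elements in column $j$, this takes $O(1+(u_{i'}+v_j)\log n)$ time. Summing over $(i',j)$ gives $O(n^2+ns\log n)=O(ns\log n)$. ∎
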